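# Pooling Without a Demand Model: Minimax Contextual Pricing on Doubling Metrics by Price Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual pricing algorithms usually share data across customers by assuming that all demand curves are shifts of one curve. We determine how much can be shared when no formula links the curves. Contexts lie in a space of doubling dimension $m$, demand is $\beta$-Hölder in the context, and the curves occurring in each neighborhood form an unknown set of dimension $k$. With $\alpha=m/\beta$ and $1\le k\le\alpha$, the minimax regret is
$$T^{\frac{d+1}{d+2}},\qquad d=\alpha+\Big(2-\frac{\alpha}{k}\Big)_+,$$
up to logarithmic factors (a subpolynomial factor when $\alpha=2k$). The curves may be discontinuous and revenue may be multimodal. For $\alpha\ge 2k$, finding the right price in a continuum is no harder than choosing between two prices. In particular, if valuations depend on an unknown nonlinear $k$-dimensional representation through an unknown link, being told the link would not improve the rate. The algorithm never estimates a demand curve. It copies prices from random neighbors at several scales and keeps those that earn more.

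## Table of Contents

1. Introduction
2. Model
3. From a shared demand curve to demand dimension
4. Price Gossip: local selection with multiscale copying
5. Main theorems: the minimax rate and its regimes
6. Proofs: why copying suffices, and when nothing does better
7. Extensions and limitations
8. Conclusion: implications and open problems

## 1 Introduction

A platform that personalizes prices runs many small pricing problems at once. Each neighborhood of its context space has a demand curve, and few neighborhoods have enough traffic to try every price. The platform therefore needs experiments made in one place to be useful in another.

The usual way to arrange this is to assume that a valuation equals a level $g(x)$ plus noise whose law does not depend on the context $x$. Tullii, Gaucher, Merlis and Perchet [1] use this assumption in their VAPE algorithm. The Intrinsic-VAPE paper [2], our starting point, moves to doubling metrics and states regret $\tilde O(T^{(m+2\beta)/(m+3\beta)})$, which it conjectures to be optimal. It also observes that a common noise law is often implausible, and suggests pooling a low-dimensional family of curves instead. That suggestion leaves two questions. Can a seller pool such a family without knowing what it is? And how much does pooling gain? The exponent above is already the rate of Lipschitz contextual bandits, where nothing is shared [3, 4].

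We answer both questions. Our only structural assumption limits how many distinguishable demand curves a neighborhood can contain. It covers shifts, context-dependent dispersion, mixtures of latent populations, and nonlinear random utility models with $k$ context-dependent parameters. We prove matching upper and lower bounds on the regret exponent for every $k$. Pooling helps as soon as $k<m/\beta$, and it removes the entire cost of searching the price range exactly when $k\le m/(2\beta)$.

The obstacle is that similar markets cannot be recognized. At the target rate, a cell of the context space can afford to test only polylogarithmically many prices. This is too few to learn its curve or to compare it with other curves. Our algorithm lets a good price spread through random copying, and the sets of similar cells appear only in the analysis. The main technical step, Lemma 6, shows that this spreading works under every interleaving of the arrivals.

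**Earlier work.** Later results for the additive model treat general valuation classes [5], discontinuous noise with linear valuations [6], and faster rates under unimodality [7]. All of them rely on the known shift structure. Chen and Gallego [8] instead assume locally concave revenue. Han et al. [9] obtain the exponent of [2] as a minimax rate for pricing with inventory, without structure across contexts beyond smoothness. Li, Chen and Hong [10] reduce dimension when the representation is a subset of the coordinates.

Several of our ingredients come from elsewhere. Trying a random arm in each context and sharing the winners appears in the lumpable bandits of Lee et al. [11]. Their bound is polynomial in the number of types, which here grows as a power of $T$. Recommending arms by gossip is studied in [12, 13]. The recursion "spread locally, jump, spread locally" over doubly exponential scales comes from spatial gossip [14] and long-range percolation [15], where a similar factor-two threshold occurs. Marking prices down to handle discontinuities is standard [6, 16], and our lower bound builds on the bump argument of [16, 17].

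**Roadmap.** Sections 2 and 3 give the assumptions, Section 4 the algorithm, Section 5 the results and Section 6 their proofs. Section 7 treats several products.

## 2 Model

### 2.1 Interaction and regret

Let $(\mathcal X,\rho)$ be a known bounded metric space of doubling dimension $m$. The contexts $x_1,\dots,x_T$ are arbitrary and fixed in advance. In round $t$ the seller sees $x_t$, posts $p_t\in[0,1]$, and observes $o_t=\mathbf 1\{p_t\le y_t\}$. The real-valued valuations $y_t$ are independent, with $\mathbb P(y_t\ge p)=D_{x_t}(p)$ for unknown curves $D_x$. Write
$$\pi(x,p)=pD_x(p),\qquad V(x)=\max_{p\in[0,1]}\pi(x,p),\qquad R_T=\sum_{t=1}^T\big(V(x_t)-\pi(x_t,p_t)\big).$$

### 2.2 Regularity without additivity

Let $\operatorname{dist}(x,x')$ be the Lévy distance between the two curves. This is the least $\eta\ge0$ such that, for all real $p$,
$$D_x(p)\le D_{x'}(p-\eta)+\eta\quad\text{and}\quad D_{x'}(p)\le D_x(p-\eta)+\eta.$$
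It is at most $\|D_x-D_{x'}\|_\infty$. It is also at most $\eta$ whenever the two valuations can be coupled to differ by at most $\eta$.

Fix $L>0$ and $\beta\in(0,1]$. Put $\varrho=L\rho^\beta$, which is again a metric, and $\alpha=m/\beta$.

**(A1)** For all $x,x'$, we have $\operatorname{dist}(x,x')\le\varrho(x,x')$.

Prices transfer between nearby curves after a small markdown.

**Lemma 1.** *If $\operatorname{dist}(x,x')\le\eta$, then $\pi(x',(p-\eta)_+)\ge\pi(x,p)-2\eta$ for all $p\in[0,1]$. Hence $|V(x)-V(x')|\le2\eta$.*

*Proof.* If $p\ge\eta$, the left side is at least $(p-\eta)(D_x(p)-\eta)\ge\pi(x,p)-2\eta$. Otherwise $\pi(x,p)<\eta$. ∎

## 3 From a shared demand curve to demand dimension

We say that demand has *dimension at most $k$* if the following holds for a constant $C_0$.

**(A2)** For $0<\eta\le r\le1$, every subset of $\mathcal X$ with $\varrho$-diameter at most $r$ can be split into at most $C_0(r/\eta)^k$ parts with $\operatorname{dist}$-diameter at most $\eta$.

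The parts are unknown and may be scattered through the subset. By doubling, (A1) implies (A2) with $k=\alpha$, so the endpoint $k=\alpha$ adds no assumption.

**Index models.** Suppose that
$$D_x=\Psi(\theta(x)),\qquad \theta:\mathcal X\to\mathbb R^k,\qquad \|\theta(x)-\theta(x')\|_\infty\le\varrho(x,x'),\tag{1}$$
where the link $\Psi$ is 1-Lipschitz into the Lévy metric. Both $\theta$ and $\Psi$ are unknown. A set of diameter $r$ maps into a box of side $r$, so (A1) and (A2) hold with $C_0=2^k$. After adjusting $L$, examples include:

- $y=g(x)+\xi$ with any noise law, where $k=1$;
- $y=g(x)+g'(x)\xi$ with bounded noise and two Hölder functions $g,g'$, where $k=2$;
- mixtures of $k+1$ unknown populations with Hölder weights;
- $y=\psi(\theta(x),\xi)$ for any unknown $\psi$ that is uniformly Lipschitz in its first argument.

**Why a factor of two appears.** The following heuristic guides the design. Put $\gamma=k/\alpha$. A neighborhood made of $u$ small cells contains about $u^\gamma$ kinds of demand, so a typical kind occupies $u^{1-\gamma}$ cells. Suppose one kind has found its price in one neighborhood. If every cell in an adjacent neighborhood copies $w$ random nearby prices, about $w\,u^{2-2\gamma}/u$ copies pass between cells of that kind. For $\gamma\le1/2$, a few copies per cell suffice at every scale.

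## 4 Price Gossip: local selection with multiscale copying

Assume $1\le k\le\alpha$ and $T\ge3$, and set $d=\alpha+(2-1/\gamma)_+$. Let $\epsilon$ be the largest power of two not exceeding $T^{-1/(d+2)}$. Put
$$N=\epsilon^{-\alpha},\qquad n=\lceil T/N\rceil,\qquad \Lambda=\lceil2\ln T\rceil.$$
Let $W=4$ if $\alpha\ne2k$, and $W=2^{\lceil\sqrt{\log_2T}\rceil}$ otherwise. Constants $c,C$ depend only on $m,\beta,k,L,C_0$ and $\operatorname{diam}\mathcal X$.

### 4.1 Module I: agents and groups

Fix nested partitions $\mathcal P(r)$, for $\epsilon\le r\le1$, into at most $Cr^{-\alpha}$ cells of $\varrho$-diameter at most $r$. To build them, take dyadic nets, attach each point to its nearest point in the finest net, and attach each net point to its nearest point in the next coarser net.

Cut the visits to each cell of $\mathcal P(\epsilon)$ into consecutive blocks of $n$. Each block is handled by one *agent*, so there are at most $CN$ agents. An agent holds an *incumbent* price, initially $0$. It works through phases $\Delta=\frac12,\frac14,\dots,\epsilon$ using its own visits, and afterwards posts its incumbent. It may run out of visits at any point.

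Phase $\Delta$ uses the parameters
$$\lambda=\Delta/\epsilon,\qquad K=1/\Delta,\qquad \bar u=\Delta^{-1/\gamma}.$$
The analysis needs only the following relations among them:
$$\bar u\le\Delta^{-\alpha},\qquad \max\{1,\bar u^{2\gamma-1}\}\le\Delta^{\alpha-d},\qquad K\le\Delta^{\alpha-d}\,\bar u^{1-\gamma}.\tag{2}$$

Let $w$ be $W\Delta^{\alpha-d}$ rounded up to a power of two, and let $u_*$ be $\bar u$ rounded down to a power of two. Set $u_0=\min\{w,u_*\}$. Let $u_h$ be
$$\min\{u_*,\;w\,u_{h-1}^{2-2\gamma}\}\tag{3}$$
rounded down to a power of two. Stop at the first index $H$ with $u_H=u_*$. Lemma 2 shows that this sequence increases. Finally, put
$$r_h=\Delta u_h^{1/\alpha}\in[\epsilon,1],\qquad \sigma=(2H+4)\Delta.$$

Each phase has its own hierarchy of groups. Within each cell of $\mathcal P(r_0)$, pack agents in order of creation into *level-0 groups* of $\lambda u_0$ agents. Within each cell of $\mathcal P(r_h)$, pack level-$(h-1)$ groups in order of creation into *level-$h$ groups*, taking $u_h/u_{h-1}$ at a time. The last group in a cell may be incomplete. The packing is done online, and a level-$h$ group has at most $\lambda u_h$ agents.

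### 4.2 Module II: choosing from a short menu

A phase is a sequence of *stages*. In each stage an agent has a menu of at most $M=1+\lambda w\Lambda$ prices, including its incumbent. The stage lasts exactly
$$\tau=M(1+4\Lambda/\Delta^2)$$
of the agent's visits. The agent uses the upper confidence rule of [18]. An entry played $s$ times in this stage has index equal to its average revenue plus $\sqrt{\Lambda/s}$, and an unplayed entry has infinite index. The agent posts an entry of largest index. At the end of the stage its incumbent becomes $(\hat p-\Delta)_+$, where $\hat p$ is a most-played entry.

### 4.3 Module III: seeding and spreading

All agents follow the same list of stages. An agent *enters* a stage when it completes the preceding one. It then publishes its incumbent, tagged with the new stage, and builds its menu. The agents *eligible* at that moment are those that have already entered this same stage, including the agent itself. To *copy* an eligible agent is to put $(p-\sigma)_+$ on the menu, where $p$ is the price that agent published for this stage.

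There are three kinds of stage. All random draws are independent.

- $\mathsf{Seed}$: add $\lambda w\Lambda$ uniform draws from the grid $\{0,\Delta,\dots,1-\Delta\}$.
- $\mathsf{Copy}_0$: copy every eligible agent in one's level-0 group.
- $\mathsf{Copy}_h$ for $h\ge1$: copy $\lambda w\Lambda$ uniformly drawn eligible agents in one's level-$h$ group.

Define
$$\mathsf{Spread}_0=\mathsf{Copy}_0,\qquad \mathsf{Spread}_h=(\mathsf{Spread}_{h-1},\ \mathsf{Copy}_h,\ \mathsf{Spread}_{h-1}).$$
A phase consists of $\mathsf{Seed}$ followed by $\mathsf{Spread}_H$, which makes $2^{H+1}$ stages. Given the partitions, the algorithm runs in time polynomial in $T$.

## 5 Main theorems: the minimax rate and its regimes

**Theorem 1.** *Let $1\le k\le\alpha$ and $d=\alpha+(2-\alpha/k)_+$.*

*(a) Under (A1) and (A2), for every context sequence, with probability at least $1-2/T$, Price Gossip satisfies*
$$R_T\le\Gamma_T\,T^{\frac{d+1}{d+2}},\qquad \Gamma_T=\begin{cases}C(\log T)^{C},&\alpha\ne2k,\\ e^{C\sqrt{\log T}},&\alpha=2k.\end{cases}$$

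*(b) Let $\mathcal X=[0,1]^m$ with the sup metric, $L=1$ and $C_0=2^{m+k+2}$. For all large $T$ and every policy, some instance satisfying (A1) and (A2) has*
$$\mathbb E R_T\ge c\,T^{\frac{d+1}{d+2}}.$$
*The demand curves in this instance are 2-Lipschitz.*

**Reading the exponent.** Average regret $\epsilon$ requires about $\epsilon^{-d-2}$ customers.

| Demand dimension | Customers needed | Effect of pooling |
|---|---|---|
| $k=\alpha$ | $\epsilon^{-\alpha-3}$ | none; this is the rate of [1, 2] |
| $\alpha/2<k<\alpha$ | $\epsilon^{-\alpha-4+\alpha/k}$ | part of the price search is shared |
| $k\le\alpha/2$ | $\epsilon^{-\alpha-2}$ | the factor $1/\epsilon$ for the price grid disappears |

**Corollary 1 (unknown representation and link).** *Consider the index model (1) on $[0,1]^m$ with $L=1$. Up to the factor $\Gamma_T$, its minimax regret is:*

1. *$T^{(m+\beta)/(m+2\beta)}$ if $m\ge2k\beta$. The lower bound holds even if the link $\Psi$ is known.*
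2. *$T^{3/4}$ if $k=1$ and $m<2\beta$. The lower bound holds even if the representation $\theta$ is known.*

The additive model has $k=1$, so part (a) applies to it with $d=\max\{\alpha,2\}$. For context sequences fixed in advance, the exponent conjectured in [2] is therefore not optimal whenever $m>\beta$. It is beaten by an algorithm that uses neither additivity nor Lipschitz noise.

## 6 Proofs: why copying suffices, and when nothing does better

### 6.1 Proof of Theorem 1(a)

**Step 0: a deterministic timetable with few levels.** Stage lengths do not depend on purchases. The context sequence therefore determines all agents, groups, entry times and eligible sets, as well as which agents complete each stage. In particular, the random choices made in different stages are independent.

**Lemma 2.** *For $1\le h\le H$ we have $u_h\ge2u_{h-1}$. Moreover, $H=O(\log\log T)$ if $\gamma\ne\frac12$, and $H=O(\sqrt{\log T})$ if $\gamma=\frac12$.*

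*Proof.* By (2), $w\ge4u^{2\gamma-1}$ for $1\le u\le u_*$. Thus $wu^{2-2\gamma}\ge4u$, which gives the first claim. For $1\le h<H$, (3) gives $u_h\ge wu_{h-1}^{2-2\gamma}/2$. Also $\log u_*=O(\log T)$.

If $\gamma<\frac12$, then $u_0\ge2$ and $\log u_h\ge(2-2\gamma)\log u_{h-1}$, so the logarithms grow geometrically. If $\gamma>\frac12$, then $v_h=u_*/u_h$ satisfies $2\le v_h\le v_{h-1}^{2-2\gamma}$, so its logarithms shrink geometrically. If $\gamma=\frac12$, then $u_h\ge Wu_{h-1}/2$. ∎

Let $A$ be the maximum of $2^H(H+2)$ over the phases.

**Step 1: one stage preserves a good price.** For an agent $i$ with cell $S_i$, define the *deficit* of a price by
$$e_i(p)=\sup_{x\in S_i}V(x)-\inf_{x\in S_i}\pi(x,p)\in[0,1].$$
The deficit of an agent means that of its incumbent.

Let $\mathcal E$ be the following event. For every menu entry and every $s$, the revenue from its first $s$ plays differs from the corresponding sum of $\pi(x_t,p_t)$ by at most $\sqrt{s\Lambda}$. Index the entries by the time of their first play. The Azuma–Hoeffding inequality then gives $\mathbb P(\mathcal E^c)\le2T^2e^{-2\Lambda}\le1/T$.

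**Lemma 3.** *On $\mathcal E$, suppose a menu contains a price of deficit at most $e$. Then the first $\tau'\le\tau$ visits of the stage have regret at most $\tau'e+2\tau\Delta$. If the stage is completed, the new incumbent has deficit at most $e+3\Delta$.*

*Proof.* Put $v=\sup_{S_i}V-e$. The index of the good price is always at least $v$. So an entry played $s+1\ge2$ times had index at least $v$ after $s$ plays, and those $s$ plays satisfy
$$\sum\pi(x_t,p_t)\ge sv-2\sqrt{s\Lambda}.\tag{4}$$
Charge regret $1$ for the last play of each entry, and sum (4) over entries. The regret is at most $\tau'e+M+2\sqrt{M\tau\Lambda}\le\tau'e+2\tau\Delta$.

In a completed stage, the most-played entry has $s\ge4\Lambda/\Delta^2$. By (4), $\pi(x,\hat p)\ge v-\Delta$ for some $x\in S_i$. The cell has $\operatorname{dist}$-diameter at most $\epsilon\le\Delta$. By Lemma 1, $\pi(x',(\hat p-\Delta)_+)\ge v-3\Delta$ for every $x'\in S_i$. ∎

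**Step 2: hidden classes.** Fix a phase for Steps 2–4.

**Lemma 4.** *Each level-$h$ group can be partitioned into deterministic classes with three properties.*

1. *For $h\ge1$, a level-$h$ class is a union of level-$(h-1)$ classes, called its children.*
2. *Any two contexts in the cells of agents of one class are within distance $\sigma$ in $\operatorname{dist}$.*
3. *The total number of level-$h$ classes satisfies $Q_h\le C(h+2)\,Nu_h^{\gamma-1}/\lambda$.*

*Proof.* Represent each agent by its first context. In a level-0 group, apply (A2) to these contexts with $r=r_0$ and $\eta=\Delta$, and choose one representative for each part. In a level-$h$ group, apply (A2) with $r=r_h$ and $\eta=\Delta$ to the representatives of its level-$(h-1)$ classes. Merge the classes whose representatives share a part, and keep one of those representatives.

This gives at most $C_0(r_h/\Delta)^k=C_0u_h^\gamma$ classes per group. Every context in a member's cell is within $(h+1)\Delta+\epsilon\le\sigma/2$ of the representative. This proves properties 1 and 2.

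Let $G_h$ count the level-$h$ groups. Since $\alpha\ge1$, we have $|\mathcal P(r_h)|\le C\Delta^{-\alpha}/u_h\le CN/(\lambda u_h)$. In each cell, only the last group is incompletely packed. Hence
$$G_0\le\frac{2CN}{\lambda u_0},\qquad G_h\le G_{h-1}\frac{u_{h-1}}{u_h}+\frac{CN}{\lambda u_h}.$$
So $G_h\le C(h+2)N/(\lambda u_h)$, which gives property 3. ∎

By Lemma 1, agents $i,j$ in one class satisfy
$$e_j((p-\sigma)_+)\le e_i(p)+4\sigma.\tag{5}$$

**Step 3: spreading under any arrival order.** Consider a run of $R$ consecutive stages, and a subset $Y$ of a class whose members all complete the run. Write $i\to j$ if there are agents $i=i_0,i_1,\dots,i_R=j$ in $Y$ such that, for each $r$, either $i_r=i_{r-1}$ or $i_r$ copies $i_{r-1}$ in stage $r$. This relation depends only on the random draws in the run.

Put $\mu_h=\lceil u_{h-1}^{1-\gamma}\rceil$. By (3), $w\mu_h^2\ge u_h$. Define the *loss* of a level-0 class to be $0$. For a level-$h$ class $B$, define
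$$\ell(B)=2\sum_{B'\text{ child of }B}\big(\ell(B')+\mu_h\big).\tag{6}$$

**Lemma 5.** *The losses of all level-$H$ classes sum to at most $CAN/\lambda$.*

*Proof.* Unrolling (6), the sum equals $\sum_{h=1}^H2^{H-h+1}\mu_hQ_{h-1}$. Lemma 4 gives $\mu_hQ_{h-1}\le C(H+2)N/\lambda$. ∎

Agents can overtake one another, so an early starter may be too slow to help a late starter. The next lemma handles this by allowing any subset of a class, and any desired numbers of senders and receivers.

**Lemma 6.** *Fix a run of $\mathsf{Spread}_h$ and a level-$h$ class $B$. Let $Y\subseteq B$ be a deterministic set of agents that complete the run. Let $a,b\ge0$ be integers with $a+b+\ell(B)\le|Y|$. Then there are deterministic sets $X,Z\subseteq Y$ with $|X|\ge a$ and $|Z|\ge b$ such that*
$$\mathbb P(i\to j)\ge1-(2^h-1)T^{-2}\qquad\text{for all }i\in X,\ j\in Z.$$

*Proof.* For $h=0$, let $X$ be the first $a$ members of $Y$ to enter the stage, and let $Z$ be the rest. Every member of $Z$ copies every member of $X$.

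For $h\ge1$, order $Y$ by time of entry into the middle stage $\mathsf{Copy}_h$. Let $E$ be the first $a+\ell(B)/2$ agents and $F$ the rest, so that $|F|\ge b+\ell(B)/2$.

Take each child $B'$ with $|E\cap B'|>\ell(B')+\mu_h$. Apply the induction hypothesis to $E\cap B'$ and the first run of $\mathsf{Spread}_{h-1}$. It gives senders $X_{B'}$ and receivers $U_{B'}$ with
$$|X_{B'}|\ge|E\cap B'|-\ell(B')-\mu_h,\qquad |U_{B'}|\ge\mu_h.$$
Likewise take each child $B''$ with $|F\cap B''|>\ell(B'')+\mu_h$. Apply the hypothesis to $F\cap B''$ and the second run. It gives senders $U'_{B''}$ and receivers $Z_{B''}$ with
$$|U'_{B''}|\ge\mu_h,\qquad |Z_{B''}|\ge|F\cap B''|-\ell(B'')-\mu_h.$$
Let $X=\bigcup X_{B'}$ and $Z=\bigcup Z_{B''}$. By (6), $|X|\ge|E|-\ell(B)/2=a$, and similarly $|Z|\ge b$.

Fix $i\in X_{B'}$ and $j\in Z_{B''}$. In the middle stage, all of $U_{B'}\subseteq E$ is eligible for every member of $U'_{B''}\subseteq F$. Those members make at least $\mu_h\lambda w\Lambda$ draws. Each draw lands in $U_{B'}$ with probability at least $\mu_h/(\lambda u_h)$. The probability that all of them miss is at most
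$$\exp(-\mu_h^2w\Lambda/u_h)\le e^{-\Lambda}\le T^{-2}.$$

Condition on the draws in the middle stage, and choose $j'\in U'_{B''}$ that copied some $i'\in U_{B'}$. The two runs are independent of these draws. So $i\to i'$ in the first run and $j'\to j$ in the second each fail with probability at most $(2^{h-1}-1)T^{-2}$. Adding the three failure probabilities proves the claim. ∎

**Step 4: few agents are left unserved.** Every agent has a grid price of deficit at most $6\Delta$. To see this, let $p^*$ be optimal for its first context. Choose $\eta\in[\Delta,2\Delta]$ with $(p^*-\eta)_+$ on the grid, and apply Lemma 1.

Call an agent *seeded* if it draws this price in $\mathsf{Seed}$. Call $j$ *served* if $i\to j$ in $\mathsf{Spread}_H$ for some seeded $i$ in its level-$H$ class.

On $\mathcal E$, a seeded agent leaves $\mathsf{Seed}$ with deficit at most $9\Delta\le5\sigma$. By Lemma 3 and (5), each step along a chain adds at most $4\sigma+3\Delta\le5\sigma$. A served agent therefore ends the phase with deficit at most $2^{H+1}\cdot5\sigma\le20A\Delta$. Its incumbent is on every later menu, so a later phase $\Delta'$ adds at most $3A\Delta'$. Summing over $\Delta'<\Delta$ gives
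$$\text{an agent served in phase }\Delta\text{ has deficit at most }23A\Delta\text{ from then on.}\tag{7}$$

Put $a=\lceil K/(\lambda w)\rceil$. By (2), $a\le2u_H^{1-\gamma}$. For a level-$H$ class $B$, let $Y$ be the set of its members that complete the phase. If $|Y|\ge a+\ell(B)$, apply Lemma 6 with $b=|Y|-a-\ell(B)$. Otherwise take $Z=\emptyset$.

In the first case, the probability that no member of $X$ is seeded is at most $\exp(-a\lambda w\Lambda/K)\le T^{-2}$. Seeding is independent of copying, so each $j\in Z$ is served with probability at least $1-2^HT^{-2}$.

Every completed phase of an agent uses at least $2^H$ rounds. These failure probabilities therefore sum to at most $1/T$ over all agents and phases. Outside that failure event, the number of agents that complete phase $\Delta$ unserved is at most
$$aQ_H+\sum_B\ell(B)\le CAN/\lambda=CAN\epsilon/\Delta,\tag{8}$$
by Lemmas 4 and 5.

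**Step 5: summing the regret.** Work on $\mathcal E$ and assume (8) for all phases. This has probability at least $1-2/T$. Let $z_i$ be the sum of $\Delta$ over the phases that agent $i$ completes unserved.

During phase $\Delta$, let $\Delta'$ be the last earlier phase in which $i$ was served, with $\Delta'=1$ if there is none. Either $\Delta'=2\Delta$, or $i$ completed phase $\Delta'/2$ unserved. By (7), its deficit is at most $46A(\Delta+z_i)$. After the final phase, the same argument gives $46A(\epsilon+z_i)$. By Lemma 3, the regret of agent $i$ is at most
$$46An(\epsilon+z_i)+\sum_\Delta 2^{H+1}\cdot48A\tau\Delta.$$

There are at most $CN$ agents and $C\Lambda$ phases, and $nN\le CT$. By (8), $\sum_iz_i\le CAN\epsilon\Lambda$. Also
$$\tau\Delta\le Cw\Lambda^2/\epsilon\le CW\Lambda^2\epsilon^{\alpha-d-1}.$$
Hence
$$R_T\le CA^2W\Lambda^3\big(T\epsilon+\epsilon^{-d-1}\big).$$
The choice of $\epsilon$ and Lemma 2 finish the proof. ∎

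### 6.2 Proof of Theorem 1(b)

**Step 1: clusters of cubes.** Choose an integer $J$ such that $\epsilon=2^{-\beta J}$ lies between $\frac12T^{-1/(d+2)}$ and $T^{-1/(d+2)}$. Divide $[0,1]^m$ into $N=2^{mJ}=\epsilon^{-\alpha}$ equal cubes. Address each cube by $mJ$ bits, interleaving the binary digits of its coordinates with the least significant first. Freeing the first $mi$ bits gives a dyadic cube of side $2^{i-J}$.

If $d=\alpha$, let $K=2$. Otherwise let $K$ be $1/\epsilon$ rounded down to a power of two. Put
$$P=\min\{mJ,\lceil\gamma^{-1}\log_2K\rceil\}.$$
Call position $l$ *active* if $l>P$ or $\lceil\gamma l\rceil>\lceil\gamma(l-1)\rceil$. A *cluster* is a maximal set of cubes that agree on all active bits. The clusters have equal sizes, and their number is
$$Q=2^{mJ-P+\lceil\gamma P\rceil}\asymp N\min\{N,K^{1/\gamma}\}^{\gamma-1}.\tag{9}$$
For both choices of $K$, this gives $QK\asymp\epsilon^{-d}$.

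Give each cluster an independent uniform label in $\{1,\dots,K\}$, and let $j(x)$ be the label at $x$. A dyadic cube of side $2^{i-J}$ carries at most $2\cdot2^{\gamma mi}$ distinct labels. For $mi\le P$, this follows by counting active bits. For $mi>P$, it follows from $K\le2^{\gamma P}$.

**Step 2: demand curves.** Define
$$D_0(p)=\begin{cases}1-p,&0\le p\le\frac12,\\ 1/(4p),&\frac12\le p\le\frac34,\\ \frac43(1-p),&\frac34\le p\le1.\end{cases}$$
Its revenue is at most $\frac14$, with equality on $[\frac12,\frac34]$. Split that interval into equal pieces $I_1,\dots,I_K$, and let $\phi_j$ be the tent of height $1$ on $I_j$. Let $\delta(x)$ be the distance from $x$ to the union of the cube boundaries. For a constant $c_1\le1/18$, set
$$s(x)=c_1(2\delta(x))^\beta\le c_1\epsilon,\qquad D_x=D_0+s(x)\phi_{j(x)}.$$
The perturbation has slope at most $8Kc_1\epsilon\le\frac49$, while $D_0$ has slope at most $-\frac49$ on $[\frac12,\frac34]$. So $D_x$ is a valid, 2-Lipschitz demand curve.

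For $x,x'$ in one cube, $\|D_x-D_{x'}\|_\infty=|s(x)-s(x')|$. For different cubes, it is at most $\max\{s(x),s(x')\}$. Both quantities are at most $\|x-x'\|_\infty^\beta$, so (A1) holds.

For (A2), one part suffices if $\eta\ge\epsilon$. Let $\eta<\epsilon$, and take a set of $\varrho$-diameter at most $r$. Split it first by label and then by the value of $s$.

- If $r\ge\epsilon$, the set meets at most $2^m$ dyadic cubes of side $2^{i-J}$, for some $i$ with $2^{\beta i}\le2r/\epsilon$. It thus carries at most $2^{m+1}(2r/\epsilon)^k$ labels. Each label needs at most $2\epsilon/\eta$ parts.
- If $r<\epsilon$, the set carries at most $2^m$ labels. Each needs at most $2r/\eta$ parts.

Since $k\ge1$, both totals are at most $2^{m+k+2}(r/\eta)^k$.

**Step 3: labels cannot be learned.** Let the contexts visit each cube center $\lfloor T/N\rfloor$ times, and ignore any remaining rounds. Each cluster receives $\nu\in[T/(2Q),T/Q]$ visits, all with $s(x)=s:=c_1\epsilon$. By (9), $\epsilon^2\nu/K\le C$. We can therefore choose $c_1$ so that $s^2\nu/K\le1/36$.

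Fix one cluster and all other labels. Let $\mathbb P_j$ be the law of the interaction when this cluster has label $j$, and let $\mathbb P_0$ be the law when its perturbation is removed. Let $n_j$ count its visits that are priced in $I_j$. On $I_j$, purchase probabilities lie in $[\frac13,\frac23]$, so the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\tfrac92s^2\,\mathbb E_0n_j.$$
By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_j\mathbb E_jn_j\le\frac\nu K+\frac32\nu s\sqrt{\frac\nu K}\le\frac34\nu.$$
Under label $j$, every price outside $I_j$ loses at least $s/2$. The cluster's expected regret, averaged over labels, is thus at least $\nu s/8$. Summing over clusters gives $c_1T\epsilon/16$, and some fixed labeling attains this average. ∎

### 6.3 Proof of Corollary 1

The upper bounds follow from Theorem 1(a).

In case 1 we have $d=\alpha$, so the construction above has $K=2$. It is an index model with $\theta(x)=\pm s(x)$, the sign being given by the label, and
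$$\Psi(\theta)=D_0+\theta_+\phi_1+(-\theta)_+\phi_2,$$
where $\theta$ is clipped to $[-c_1\epsilon,c_1\epsilon]$. The Hölder constant of $\theta$ is at most $4c_1\le1$. The link does not depend on the labels, so it may be revealed.

In case 2, let $\theta(x)$ be the first coordinate of $x$. Let $\Psi$ be the map from contexts to curves given by Theorem 1(b) with $m=\beta=k=1$. There $d=2$, so the regret is at least $cT^{3/4}$. ∎

## 7 Extensions and limitations

### 7.1 Several products

The gain is larger when the seller sets $q$ prices at once. Let $p\in[0,1]^q$, and suppose the seller observes only a revenue in $[0,1]$ whose mean $\pi(x,p)$ is 1-Lipschitz in $p$ for the sup norm. In (A1) and (A2), use
$$\operatorname{dist}(x,x')=\|\pi(x,\cdot)-\pi(x',\cdot)\|_\infty.$$
No choice model is imposed, so this is the general Lipschitz contextual bandit. Its unstructured rate has $d=\alpha+q$ [3, 4].

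**Theorem 2.** *In this setting, for $1\le k\le\alpha$, both bounds of Theorem 1 hold with*
$$d=\max\Big\{\alpha,\ \ k+q,\ \ \alpha+q\Big(2-\frac\alpha k\Big)\Big\},$$
*and with constants that also depend on $q$. In particular, the exponent does not depend on the number of products when $\alpha\ge\max\{2k,k+q\}$.*

*Proof.* For the upper bound, omit all markdowns. Lemma 1 then holds with $p$ in place of $(p-\eta)_+$. Seed from the product grid of size $K=\Delta^{-q}$, which contains an action of deficit at most $3\Delta$ for each agent. Take $\bar u=\Delta^{-\alpha\min\{1,q/k\}}$. Then
$$\bar u\le\Delta^{-\alpha},\qquad \bar u^\gamma\le K,\qquad \Delta^{\alpha-d}=\max\{1,K\bar u^{\gamma-1}\}.$$
These relations imply (2), and Section 6.1 applies unchanged.

For the lower bound, use Bernoulli revenue with mean $\frac12+s(x)\phi_{j(x)}(p)$. Here the $\phi_j$ are pyramids of height $1$ on $K$ cubes with disjoint interiors and side at least $\epsilon$. Take $K=2$ if $d=\alpha$, and $K=\lfloor1/\epsilon\rfloor^q$ otherwise. Equation (9) again gives $QK\asymp\epsilon^{-d}$. The checks of (A1) and (A2) and the information bound in Section 6.2 are unchanged. ∎

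### 7.2 Why the condition must be local

A bound on the covering numbers of the whole family cannot replace (A2). Take the instances of Section 6.2 with $k=\alpha$. All their curves together are covered by at most $2/\eta$ sets of diameter $\eta$, for every $\eta\le1$. Yet the regret is of order $T^{(\alpha+2)/(\alpha+3)}$, and this remains so if the family is revealed. A family that is one-dimensional in the global sense can therefore give no gain at all.

### 7.3 Limitations

**Arrivals must not react to prices.** Lemma 6 uses a deterministic timetable. Random contexts generated independently of the interaction are covered by conditioning. Adaptively chosen contexts, which [1] allows, are not covered.

**Tuning.** The algorithm uses $T$, $\varrho$, $\alpha$ and an upper bound on $k$. When $\alpha\ge2$, tuning for $k=\alpha/2$ gives the optimal exponent for every $k\le\alpha/2$ at once. We do not prove adaptation across the whole range.

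**Index models in the middle regime.** Theorem 1 is sharp in every regime for the class defined by (A1) and (A2). For the narrower class (1) with $1<k<\alpha<2k$, our upper bound improves on the unpooled rate, but we have no matching lower bound.

## 8 Conclusion: implications and open problems

A seller can pool price experiments without knowing how its demand curves are related. It is enough that nearby contexts show fewer kinds of demand than their geometry would permit. Once the demand dimension is at most half of $m/\beta$, copying prices attains the same regret exponent as a seller who knows a worst-case one-parameter demand model exactly.

Three questions remain. The first is whether these rates survive adaptively chosen contexts. The second is whether a global representation helps in the middle regime. The third is whether the factor $e^{C\sqrt{\log T}}$ at the threshold is necessary.
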